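# A Short Proof of Convergence and Bias for Parameterized Linear Regression under the Edge of Stability Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient Descent (GD) can converge although the sharpness of the loss rises above $2/\eta$, where $\eta$ is the step-size. Zhang & Karbasi (2024) studied this *Edge of Stability* (EoS) behavior for one-sample regression with quadratic loss and parameterization $\boldsymbol\beta=\boldsymbol w_+^2-\boldsymbol w_-^2$. Their main result says that GD converges linearly even when the sparse solution is unstable, and it bounds the distance from the limit to that solution. Their argument truncates the dynamics, finds period-two points by computer algebra, and appeals to bifurcation theory. We give a short elementary proof for the exact dynamics. It rests on one identity: a stability margin built from two consecutive iterates satisfies a scalar linear recursion with nonnegative forcing. Convergence, the rate and the bias all follow from this recursion. We also make the dependence of the constants on the data explicit, and show that it cannot be removed.

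## 1 Introduction

The usual analysis of GD needs the sharpness, that is, the top eigenvalue of the Hessian, to stay below $2/\eta$. Cohen et al. (2021) observed that neural network training regularly breaks this condition and still makes progress. The loss is then not monotone, so a convergence proof has to follow some other quantity.

Zhang & Karbasi (2024) examined a small model in which this difficulty is already present: a depth-2 diagonal linear network, trained from small initialization on the single sample $\boldsymbol x=(1,x)$, $y=\mu$. When $\mu\eta<1$, GD ends near the sparse interpolator $(\mu,0)$. When $\mu\eta>1$, that interpolator is unstable. The residual oscillates, weight moves to the second coordinate, and GD settles at a flatter interpolator. The second case is their principal result and takes most of their proof.

We prove both results by a shorter route. We never locate the moment at which the trajectory becomes stable. Instead we estimate the stability margin of its limit directly.

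### 1.1 Our contribution and relation to previous works

- For $\mu\eta>1$, we derive convergence, the linear rate and the bias bound from one recursion (Lemma 3). The proof covers the whole interval $1<\mu\eta<\frac{3\sqrt2-2}{2}$ and every $0<|x|<1/(\mu\eta)$.
- For $\mu\eta<1$, a Lyapunov function of the residual alone suffices.
- The original statements suppress the dependence of the constants on the data, and call one of them universal. Proposition 1 shows that this dependence is necessary.

The original proof for $\mu\eta>1$ replaces two of the four weights by zero after an initial phase. It computes the period-two points of the remaining planar map symbolically, infers a phase transition from bifurcation theory, sets aside an exceptional event, and finishes with an induction over pairs of steps. None of these steps is needed here. We keep two ideas from that paper: the quadruplet of squared weights, and comparison with a scalar cubic map. Everything we use about them is proved below.

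### 1.2 Related works

**Edge of Stability.** Damian et al. (2023) explained how oscillation lowers sharpness. MacDonald et al. (2025) described the motion along a manifold of minima as descent on the sharpness, with step-size proportional to the squared amplitude. Our use of $\sum_t r_t^2$ as a clock, where $r_t$ is the residual, follows this picture. Their convergence theorems, like those of MacDonald & Vidal (2026), start near the minima and so do not cover small initialization. Chen et al. (2023) studied the scalar cubic dynamics. Agarwala et al. (2022) described quadratic models through spectral moments similar to those in Lemma 3.

Closest in technique is Moon (2026), who builds on Liang & Montúfar (2025). For scalar factorization, Moon shows that one step multiplies a quadratic certificate by a factor and adds a signed multiple of the squared residual. Lemma 3 has the same shape, for a different quantity and model. We know of no earlier proof of Theorem 2 other than the original argument.

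**Implicit bias of diagonal linear networks.** Woodworth et al. (2020) determined the bias of gradient flow. Under GD the invariants of the flow drift, and this has been used by Wang et al. (2022), Kreisler et al. (2023), Even et al. (2023) and Sanyal et al. (2026). Equation (7) below is an instance of that known idea.

## 2 Preliminary and setup

**Notations.** Vectors are bold and $\|\cdot\|$ is the Euclidean norm. Squares of vectors and the product $\odot$ act coordinate-wise. For a scalar $v$, we write $v^+=\max\{v,0\}$.

### 2.1 Model and Algorithm

For a sample $(\boldsymbol x,y)$ and weights $\boldsymbol w=(\boldsymbol w_+,\boldsymbol w_-)$, define

$$
\boldsymbol\beta_{\boldsymbol w}=\boldsymbol w_+^2-\boldsymbol w_-^2,\qquad r(\boldsymbol w)=\langle\boldsymbol\beta_{\boldsymbol w},\boldsymbol x\rangle-y,\qquad \mathcal L(\boldsymbol w)=\tfrac14 r(\boldsymbol w)^2 .
$$

With $r_t=r(\boldsymbol w_t)$, GD on $\mathcal L$ with step-size $\eta>0$ reads

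$$
\boldsymbol w_{t+1,\pm}=(\boldsymbol 1\mp\eta r_t\boldsymbol x)\odot\boldsymbol w_{t,\pm}.\tag{1}
$$

An *interpolator* is a vector $\boldsymbol\beta$ with $\langle\boldsymbol\beta,\boldsymbol x\rangle=y$. If $\boldsymbol\beta_\infty$ is an interpolator, then $r_t=\langle\boldsymbol\beta_{\boldsymbol w_t}-\boldsymbol\beta_\infty,\boldsymbol x\rangle$. This is the quantity in which Zhang and Karbasi state their rates.

## 3 Theoretical Analysis: Convergence and Bias for One Sample

We work in the setting of the original theorems.

**Assumption 1.** The sample is $\boldsymbol x=(1,x)$, $y=\mu>0$, with sparse prior $\boldsymbol\beta^*=(\mu,0)$. The initialization is $\boldsymbol w_{0,\pm}=\alpha\boldsymbol 1$ with $\alpha>0$.

Throughout, we write

$$
m=\mu\eta,\qquad \delta=\eta\alpha^2,\qquad m_*=\tfrac{3\sqrt2-2}{2}=1.1213\ldots
$$

**Theorem 1.** *Under Assumption 1, let $0<m<1$, $|x|<1$ and $\delta\le\min\{m,1-m\}/12$. Then $\boldsymbol\beta_{\boldsymbol w_t}$ converges to an interpolator $\boldsymbol\beta_\infty$, and*

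$$
\|\boldsymbol\beta_\infty-\boldsymbol\beta^*\|=O\big(\alpha^{2(1-|x|)/3}\big)
$$

*with a constant depending only on $\eta,\mu,x$. If $r_tr_{t+1}<0$ for all $t\ge t_0$, then*

$$
|r_t|\le 2e^{-(1-m)(t-t_0)/4}\,|r_{t_0}|\qquad(t\ge t_0).
$$

**Theorem 2.** *Under Assumption 1, let $1<m<m_*$, $0<|x|<1/m$ and $\delta\le(m_*-m)/6$. Put $\gamma=|x|(1-m|x|)(m-1)$.*

1. *The iterates $\boldsymbol\beta_{\boldsymbol w_t}$ converge to an interpolator $\boldsymbol\beta_\infty$.*
2. *There are a universal constant $c>0$ and an exponent $n$, depending only on $x$, with the following property. If $\delta\le\gamma^n$, then for some $\mathfrak t$,*

$$
|r_t|\le e^{-c\gamma(t-\mathfrak t)}\,|r_{\mathfrak t}|\quad(t\ge\mathfrak t),\qquad\text{and}\qquad \|\boldsymbol\beta_\infty-\boldsymbol\beta^*\|\le\frac{7\,(\mu\eta-1)}{\eta|x|(1-|x|)} .
$$

These are Theorems 1 and 2 of Zhang & Karbasi (2024) with the constants and smallness conditions written out. No exceptional initializations are excluded. Three points of comparison need comment.

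First, the original Theorem 2 has exponent $\Theta(\mu\eta-1)$ and error $\mathcal C(\mu\eta-1)$. We obtain the same orders. The constant $\mathcal C$ is called universal there, which cannot hold literally: the factor $1/(\eta|x|(1-|x|))$ is necessary. The variable that the original proof bounds is the second coordinate rescaled by $\eta x(1-x)$, and for that variable our constant is universal. The rate must likewise degenerate as $x\to0$ or $m|x|\to1$.

Second, $\delta\le\gamma^n$ is our precise form of the informal hypothesis $\alpha^2\ll\mu\eta-1$. A power depending on $x$ is unavoidable. For example, $x=1/2$, $\eta=1$ and $\alpha^2\approx(m-1)^{3/2}$ give an error of order at least $(m-1)^{3/4}$.

Third, the condition $|x|<1$ in Theorem 1 is used in the original proof, although it is absent from the original statement. At $|x|=1$ the two coordinates of $\boldsymbol\beta_{\boldsymbol w_t}$ have equal size, so $\boldsymbol\beta^*$ is not recovered. Our exponent $(1-m)/4$ gives the stated $\Theta(\mu\eta)$ when $m$ is bounded away from $1$. No such exponent holds uniformly up to $m=1$.

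The next proposition justifies these claims of necessity.

**Proposition 1.** *Fix $\eta,\mu,x$. For all but countably many $\alpha$, no $r_t$ vanishes. For such $\alpha$, write $R=\lim_{t\to\infty}|r_{t+1}/r_t|$.*

1. *In Theorem 1, $R\to|2m-1|$ as $\alpha\to0$.*
2. *In Theorem 2(1), $\ \eta\|\boldsymbol\beta_\infty-\boldsymbol\beta^*\|\ge\max\big\{\frac{m-1}{|x|(1-|x|)},\ \frac12\delta^{1-|x|}-\delta\big\}$.*
3. *In Theorem 2(2), $\ 1-R\le2\min\{13|x|(m-1),\ 1-m|x|\}$.*

## 4 Proof overview

### 4.1 A toy model

Let $|z_t|<1$, let $F>0$ be constant, and consider

$$
H_{t+1}=(1-z_t^2)H_t+z_t^2F .
$$

Its solution satisfies $H_t-F=(H_0-F)\prod_{s<t}(1-z_s^2)$. If $\sum_t z_t^2$ is large, then $H_t$ ends close to $F$, whatever its initial sign. It does not matter whether $z_t$ alternates, grows or shrinks.

### 4.2 From the toy model to the main theorem

Take $z_t=\eta r_t$ and

$$
S_t=\tfrac\eta4\|\nabla r(\boldsymbol w_t)\|^2,\qquad G_t=1-\tfrac\eta4\langle\nabla r(\boldsymbol w_t),\nabla r(\boldsymbol w_{t+1})\rangle,\qquad H_t=e^{S_t}G_t .
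$$

At a global minimum the sharpness equals $\frac2\eta(1-G)$, so $G$ is the stability margin. Lemma 3 shows that $H_t$ obeys a recursion like the toy model. Its forcing is nonnegative, and is essentially a multiple of the product of the two large squared weights.

If $\sum_t z_t^2$ were infinite, only one weight would survive and the forcing would vanish. The recursion would then erase the margin. But that surviving weight has a positive margin because $m|x|<1$. So the sum is finite, and GD converges.

For small $\alpha$ the sum is nevertheless large, since the second coordinate must grow from almost zero. The final margin is therefore set by the forcing, and has order $m-1$. Its lower bound gives the rate and its upper bound gives the bias. Appendix A contains the complete proofs.

## 5 Conclusion

For this model, convergence beyond the stability threshold follows from a linear recursion for the stability margin, with no classification of periodic orbits. The algebraic identity behind the recursion holds for one sample in any dimension. We have carried out the estimates only in dimension two, the setting of the original theorems.

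# Appendix

## A Proof of the Main Theorems

### A.1 The GD dynamics in squared weights

Changing the sign of $x$ exchanges the second coordinates of $\boldsymbol w_+$ and $\boldsymbol w_-$, so we assume $0\le x<1$. Set

$$
(p_1,p_2,p_3,p_4)=(a,b,b',a')=\eta\,(w_{+,1}^2,\ w_{+,2}^2,\ w_{-,2}^2,\ w_{-,1}^2),\qquad(\lambda_1,\lambda_2,\lambda_3,\lambda_4)=(1,x,-x,-1).
$$

With $z_t=\eta r_t$ and $u_{i,t}=1-\lambda_iz_t$, iteration (1) gives

$$
p_{i,0}=\delta,\qquad p_{i,t+1}=u_{i,t}^2\,p_{i,t},\qquad z_t=\sum_i\lambda_ip_{i,t}-m .
$$

Since $u_i^2-1=-\lambda_iz(1+u_i)$, we have

$$
z_{t+1}=(1-k_t)z_t,\qquad k_t=\sum_i\lambda_i^2p_{i,t}(1+u_{i,t}).\tag{2}
$$

Write $P_t=a_t+xb_t$ and $S_t=\sum_i\lambda_i^2p_{i,t}$. At a point with $z=0$, we have $k=2S$, and direct substitution gives

$$
\eta\|\boldsymbol\beta-\boldsymbol\beta^*\|=\sqrt{1+x^2}\;|b-b'|,\tag{3}
$$

$$
x(1-x)(b-b')=m-S+2a'+2x^2b',\tag{4}
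$$

$$
(1-x)a=S-mx-(1+x)a'-2x^2b'.\tag{5}
$$

### A.2 Invariant region and initial phase

The hypotheses of either theorem imply $\delta<m/4$ and $\bar m:=m+6\delta\le m_*$. We compare the residual with the cubic

$$
f(z)=z-z(2-z)(m_*+z),\qquad f'(z)=3(1-z)(1-\sqrt2-z).
$$

It decreases on $I=[1-\sqrt2,\ 1-1/\sqrt2]$ and exchanges the endpoints of $I$. Hence $f(I)=I$, and the maximum of $f$ on $(-\infty,1]$ is $1-1/\sqrt2$.

**Lemma 1.** *For every $t$:*

*(a) $a_t',b_t'\le\delta$ and $z_t\le1-1/\sqrt2$.*

*(b) $m+z_t\le P_t\le m+z_t+2\delta$, both $P_t$ and $S_t$ are at most $\sqrt2$, and*

$$
a_t+x^2b_t\le k_t\le(2-z_t)(\bar m+z_t).
$$

*In particular, $z_{t+1}$ lies between $z_t$ and $f(z_t)$.*

*Proof.* We first show that (a) implies (b) at any given time. The bounds on $P$ in terms of $z$ are immediate. They give $z>-\bar m>-9/8$ and $P,S\le m_*+z\le\sqrt2$.

The function $\lambda(2-\lambda z)$ increases on $[0,1]$. So the first two terms of $k$ sum to at most $(2-z)P$, and they sum to at least $a+x^2b$. Each remaining term lies in $[0,3\delta]$, and $3<2(2-z)$. Thus $k\le(2-z)(P+4\delta)$, which proves (b). The last assertion of the lemma follows from (2).

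We prove (a) by induction. It holds at $t=0$; suppose it holds up to time $t$. Then $z_{t+1}\le\max\{z_t,f(z_t)\}\le1-1/\sqrt2$. If $z_t\le0$, neither $a'$ nor $b'$ increases. If $z_t>0$, then

$$
P_{t+1}\ge(1-z_t)^2P_t\ge m/2>2\delta.\tag{6}
$$

Since $|1+v|\le e^v$ for $v\ge-9/8$, we also have $p_{i,t+1}\le\delta e^{\lambda_iT}$, where $T=-2\sum_{s\le t}z_s$. Now (6) forces $T>0$, so $a'_{t+1},b'_{t+1}\le\delta$. ∎

**Lemma 2.** *There is a first time $\tau$ with $z_\tau\ge-m/3$. With $\nu=(1-x)/3$, it satisfies $a_\tau\ge m/3$ and $0<b_\tau\le2\delta^\nu$. For all $t\ge\tau$, we have $z_t\in I$ and $P_t\ge m/2$.*

*Proof.* While $z_t<-m/3$, the bounded sequence $a_t$ grows geometrically, so $\tau$ exists. For $t<\tau$, the number $v=-z_t$ lies in $[0,2]$, and

$$
\frac{1+xv}{1+v}\le1-\nu v\le(1+v)^{-\nu}.
$$

Hence $1\le b_\tau/\delta\le(a_\tau/\delta)^{1-\nu}$. This gives $b_\tau\le2\delta^\nu$. It also gives $b_\tau\le a_\tau$, so $a_\tau\ge P_\tau/2\ge m/3$.

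We have $z_\tau\in I$ because $m/3<\sqrt2-1$, and the residual stays in $I$ because $f(I)=I$. Finally, $P$ does not decrease when $z_t\le0$, and (6) applies when $z_t>0$. ∎

### A.3 Proof of Theorem 1: $\mu\eta<1$

The function $h(z)=z^2/(1-z)$ is convex on $(-\infty,1)$ and vanishes at $0$. Thus $h(\kappa z)\le\kappa h(z)$ for $\kappa\in[0,1]$. It also takes the same value at $z$ and at $\hat z=-z/(1-z)$.

Suppose $k_t\ge1$. Then $z_{t+1}=\kappa\hat z_t$ with $\kappa=(k_t-1)(1-z_t)\ge0$. By Lemma 1,

$$
\kappa\le1-z_t^2(2-z_t)-(1-z_t)(2-z_t)(1-\bar m)\le\bar m\le e^{-(1-m)/2}.
$$

Therefore $h(z_{t+1})\le e^{-(1-m)/2}h(z_t)$. This covers every step at which the residual changes sign. Since $1/\sqrt2\le1-z_t\le2$, the stated rate follows.

Suppose instead $k_t<1$. Then $h(z_{t+1})\le(1-k_t)h(z_t)$. For $t\ge\tau$ we have $k_t\ge xm/2$, or $k_t\ge m/2$ if $x=0$.

So $h(z_t)$ contracts at every step after $\tau$, and $\sum_{t\ge\tau}|z_t|\le C$ for some $C$ depending only on $m$ and $x$. Hence the weights converge, $z_t\to0$, and $b_\infty\le e^{2C}b_\tau\le2e^{2C}\delta^\nu$. Equation (3) and $b'_\infty\le\delta$ give the error bound. ∎

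### A.4 Proof of Theorem 2: $1<\mu\eta<m_*$

Put $\varepsilon=m-1$. In this subsection $t\ge\tau$, and the constants $c,C$ and those in $O(\cdot)$ are universal. Since $z_t\in I$,

$$
2-\sqrt2\le u_{i,t}\le\sqrt2,\qquad u_{i,t}+u_{j,t}-1>\tfrac16 .
$$

In the present variables, the margin of Section 4 is

$$
G_t=1-\sum_i\lambda_i^2p_{i,t}u_{i,t},\qquad H_t=e^{S_t}G_t .
$$

Both are $O(1)$. Let $M_t=a_t+x^4b_t$, so that $x^3/2\le M_t\le\sqrt2$.

**Lemma 3 (margin recursion).** *We have $H_{t+1}=\theta_tH_t+z_t^2F_t$, where*

$$
F_t=e^{S_{t+1}}\sum_{i<j}\lambda_i^2\lambda_j^2(\lambda_i-\lambda_j)^2(u_{i,t}+u_{j,t}-1)\,p_{i,t}p_{j,t}
$$

*is a sum of nonnegative terms, and $(1-Cz_t^2)^+\le\theta_t\le1-M_tz_t^2$.*

*Proof.* Drop the index $t$, and put $q_i=\lambda_i^2p_i$ and $U_l=\sum_iq_iu_i^l$. Then $S_t=U_0$, $G_t=1-U_1$, $S_{t+1}=U_2$ and $k=U_0+U_1$. By (2), $u_{i,t+1}=k+(1-k)u_i$. Hence

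$$
\begin{aligned}
G_{t+1}&=1-kU_2-(1-k)U_3\\
&=(1+U_1-U_3)(1-U_1)+(U_0U_3-U_1U_2)-(U_0U_2-U_1^2)\\
&=\rho\,G_t+\sum_{i<j}q_iq_j(u_i-u_j)^2(u_i+u_j-1),
\end{aligned}
$$

where $\rho=1+U_1-U_3$. Multiplying by $e^{S_{t+1}}$ gives the recursion, with $\theta=\rho e^{-D}$ and $D=U_0-U_2$.

We have $\rho\ge0$, because

$$
U_3-U_1=\sum_iq_iu_i^2\,(u_i-1/u_i)\le S_{t+1}/\sqrt2\le1 .
$$

Next, $u-u^3=(1-u^2)-(1-u)^2(1+u)$ gives

$$
\rho=1+D-Kz^2,\qquad K=\sum_i\lambda_i^4p_i(1+u_i)\ge\tfrac32M .
$$

Thus $\theta\le e^{-Kz^2}\le(1+\frac32Mz^2)^{-1}\le1-Mz^2$, where the last step uses $Mz^2\le\frac13$. Finally, $D=O(|z|)$ and $K=O(1)$, so $\theta\ge\rho(1-D)\ge1-Cz^2$. ∎

**Convergence.** Define $L_{i,t}=\frac2{\lambda_i}\sum_{s=\tau}^{t-1}\log u_{i,s}$, so that $p_{i,t}=p_{i,\tau}e^{\lambda_iL_{i,t}}$. For $i<j$, step $t$ increases $L_j-L_i$ by

$$
2(\lambda_i-\lambda_j)\int_0^{z_t}\frac{v\,dv}{(1-\lambda_iv)(1-\lambda_jv)}\ \in\ (\lambda_i-\lambda_j)\,z_t^2\cdot\big[\tfrac12,\,3\big].\tag{7}
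$$

**Lemma 4.** *The sum $\sum_t z_t^2$ is finite, each $p_{i,t}$ converges, and $a_\infty,b_\infty>0$.*

*Proof.* Suppose the sum is infinite. By (7), $L_j-L_i\to\infty$ whenever $i<j$. As $b_t$ is bounded, $L_2$ is bounded above. So $L_1\to-\infty$ and $a_t\to0$. As $P_t\ge1/2$, it follows that $L_2$ is bounded below. So $L_3,L_4\to\infty$ and $b_t',a_t'\to0$. Therefore $F_t\to0$ and

$$
1-G_t=(mx+xz_t)(1-xz_t)+o(1)\le\Big(\frac{1+mx}2\Big)^2+o(1).
$$

Since $mx<1$, there is $g>0$ with $H_t\ge g$ for all large $t$. Lemma 3 then gives $H_{t+1}\le H_t-\frac14x^3g\,z_t^2$ for all large $t$. This forces $H_t\to-\infty$, a contradiction.

The sum is thus finite. Hence $z_t\to0$, and by (7) each $L_i-L_1$ has a finite limit $d_i$. The bounds $1/2\le P_t\le\sqrt2$ now show that $L_1$ is bounded. Each of its limit points $\ell$ solves

$$
\sum_i\lambda_ip_{i,\tau}e^{\lambda_i(\ell+d_i)}=m .
$$

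The left side is strictly increasing in $\ell$, so $L_1$ converges. Hence every $L_i$ has a finite limit. ∎

This proves Theorem 2(1). It remains to estimate $G_\infty=1-S_\infty$.

**Lemma 5 (final margin).** *Let $\delta\le\gamma^n$ with $n=n(x)$ large enough. If $G_\infty\ge0$, then*

$$
c\gamma\le G_\infty\le13\,x(1-x)\varepsilon<0.395 .
$$

*Proof.* Put $\Delta_t=\sum_{s\ge t}z_s^2$, $A_t=a_t/a_\infty$ and $B_t=b_t/b_\infty$. Sum (7) from $t$ onward for the pair $(1,2)$. Since $3x(1-x)\le1$, we get

$$
e^{-\Delta_t}A_t^x\le B_t\le A_t^x.\tag{8}
$$

*Step 1: $\Delta_\tau$ is large.* Equation (4) gives $x(1-x)b_\infty\ge\varepsilon$, so $b_\infty\ge4\varepsilon$. By Lemma 2, $A_\tau\ge1/5$ and $B_\tau\le\delta^\nu/(2\varepsilon)$. So (8) yields $e^{-\Delta_\tau}\le3\delta^\nu/\varepsilon$, and

$$
\omega:=e^{-x^3\Delta_\tau/5}\le\big(3\gamma^{n\nu-1}\big)^{x^3/5}.
$$

Since $\gamma\le1/32$, the ratio $(\delta+\omega)/\gamma$ tends to $0$ as $n\to\infty$, uniformly in $m$ and $\delta$. We may therefore take this ratio smaller than any given positive constant depending only on $x$.

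*Step 2: upper bound.* Let $\xi=x(1-x)\varepsilon\ge\gamma$ and $\sigma_t=x(1-x)b_t\big(1-(1+x)z_t\big)$. The terms involving $a'$ or $b'$ are $O(\delta)$, so the definitions give

$$
F_t=e^{S_{t+1}}x(1-x)a_t\sigma_t+O(\delta),\qquad 1-G_t=(1-z_t)(m+z_t)-\sigma_t+O(\delta).
$$

As $(1-z)(m+z)\le(1+\varepsilon/2)^2\le1+1.04\varepsilon$, the second identity gives $\sigma_t\le G_t+1.04\varepsilon+O(\delta)$. Also $S_{t+1}\le\min\{\sqrt2,2S_t\}$, so $e^{S_{t+1}}<4.2$ and $e^{S_{t+1}-S_t}\le e^{1/\sqrt2}<2.1$. Using $x(1-x)\le1/4$, we obtain

$$
F_t\le a_t\,(0.6H_t^++4.4\xi)+O(\delta)\le M_t\,(0.6H_t^++4.8\xi).
$$

The last step absorbs $O(\delta)$ by Step 1. Lemma 3 now gives

$$
(H_{t+1}-12\xi)^+\le(1-0.4M_tz_t^2)\,(H_t-12\xi)^+ .
$$

The product of these factors over $t\ge\tau$ is at most $\omega$. Hence

$$
G_\infty\le H_\infty\le12\xi+O(\omega)\le13\xi\le\tfrac{13}4(m_*-1)<0.395 .
$$

*Step 3: lower bound.* By (8), $B_t\le1+x(A_t-1)$. With Lemma 1, this gives

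$$
-0.42\le z_t-2\delta\le P_t-P_\infty\le(a_\infty+x^2b_\infty)(A_t-1).
$$

By Step 2, $a_\infty+x^2b_\infty\ge S_\infty-2\delta\ge0.6$. So $A_t\ge0.3$, and then $B_t\ge0.3e^{-\Delta_t}$ by (8). Keeping only the pair $(1,2)$ in $F_t$, we find a universal $c_1>0$ such that

$$
F_t\ge c_1W\quad\text{whenever }\Delta_t\le2,\qquad\text{where } W=x^2(1-x)^2a_\infty b_\infty .
$$

By Step 1, $\Delta_\tau\ge1$. Let $s$ be the last time with $\Delta_s\ge1$; then $\Delta_s\le2$. The products $\Pi_t=\prod_{j\ge t}\theta_j$ increase to $1$, and $0\le\Pi_\tau\le\omega$. Unrolling Lemma 3 gives

$$
H_\infty=\Pi_\tau H_\tau+\sum_{t\ge\tau}\Pi_{t+1}z_t^2F_t\ \ge\ c_1WQ-O(\omega),\qquad Q=\sum_{t\ge s}\Pi_{t+1}z_t^2 .
$$

Here $Q\ge\Pi_s$, because $\Delta_s\ge1$. Also $CQ\ge\sum_{t\ge s}(\Pi_{t+1}-\Pi_t)=1-\Pi_s$, because $1-\theta_t\le Cz_t^2$. Adding the two bounds gives $Q\ge1/(1+C)$.

Finally, (4) and (5) give

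$$
W\ge x\varepsilon\,(1-mx-G_\infty-4\delta)\ge\gamma-G_\infty-\delta .
$$

Since $H_\infty\le e\,G_\infty$, we conclude that

$$
e\,G_\infty\ge\frac{c_1}{1+C}\,(\gamma-G_\infty)-O(\delta+\omega).
$$

By Step 1, this yields $G_\infty\ge c\gamma$. ∎

*Proof of Theorem 2(2).* In (2), the multiplier $1-k_t$ tends to $2G_\infty-1$.

If $G_\infty<0$, its modulus eventually exceeds $1$. Since $z_t\to0$, we must then have $z_t=0$ for all large $t$, and the rate holds trivially.

If $G_\infty\ge0$, Lemma 5 shows that $|1-k_t|\to1-2G_\infty\le1-2c\gamma$. So $|z_{t+1}|\le e^{-c\gamma}|z_t|$ from some time $\mathfrak t$ on.

In both cases $G_\infty\le13\varepsilon/4$, so (4) gives

$$
-\delta\le b_\infty-b_\infty'\le\frac{\varepsilon+G_\infty+4\delta}{x(1-x)}\le\frac{4.5\,\varepsilon}{x(1-x)} .
$$

The error bound follows from (3), since $4.5\sqrt2<7$. ∎

### A.5 Proof of Proposition 1

Each $z_t$ is a polynomial in $\delta$ with value $-m$ at $\delta=0$, so it has finitely many roots. This proves the first assertion. When no $z_t$ vanishes, (2) gives $R=|2S_\infty-1|$.

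For part 1, Theorem 1 together with (3) and (4) shows that $S_\infty\to m$ as $\alpha\to0$.

For part 2, convergence forces $R\le1$, that is, $S_\infty\le1$. The first lower bound then follows from (3) and (4). For the second, $1-xz\ge(1-z)^x$ for $z<1$ gives $b_\infty\ge\delta^{1-x}a_\infty^x$. Since $P_\infty\ge1$, one of $a_\infty,b_\infty$ is at least $1/2$. In either case $b_\infty\ge\frac12\delta^{1-x}$. Now use (3) and $b_\infty'\le\delta$.

For part 3, we again have $G_\infty\ge0$. Lemma 5 gives $1-R=2G_\infty$ and $G_\infty\le13x\varepsilon$, while (5) gives $G_\infty\le1-mx$. ∎
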